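# A short proof of the oracle property for latent variable selection in structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tian and Tang stated an oracle property for penalized likelihood in a Gaussian structural equation model. We give a short proof in which consistency, sparsity and asymptotic normality all follow from one first-order expansion of an exact formula for the score. It needs no third derivatives and no law of large numbers for the Hessian. We recover their theorem under its own hypotheses, and observe that one of these, nonsingular Fisher information, fails whenever their model has two or more latent variables. Our proof also works beyond this hypothesis. Under locally uniform forms of their penalty conditions, which their proof uses tacitly, every $\sqrt n$-consistent local maximizer is sparse and satisfies their normal limit law. Such a maximizer exists if, in addition, the information of the true submodel is nonsingular and the penalty is continuous, with slope $O(\sqrt n)$ at the nonzero coefficients.

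*Keywords:* Exponential family, Oracle property, SCAD, Structural equation models, Variable selection

*2020 MSC:* 62F12, 62H12, 62H25

## 1. Introduction

Structural equation models (SEMs) explain the covariances of observed variables through regressions among latent ones; see, e.g., [1]. To choose these regressions from the data, Zhang et al. [7] regressed each latent variable on all the others and penalized the coefficients. Their main result, Theorem 2 of [7], is an oracle property: the null coefficients are estimated as exactly zero, and the remaining estimates are asymptotically normal.

Their proof follows Fan and Li [4] and uses three Taylor expansions. The objective is expanded to obtain consistency, the score is expanded with a third-derivative remainder to obtain sparsity, and the likelihood equations are expanded to obtain normality. Subsequently, Huang et al. [5] developed a penalized likelihood theory for a broader class of SEMs. More recently, Yoshida and Yoshida [6] used a limit theorem for random fields to prove oracle properties for bridge and adaptive Lasso penalties when only the true submodel is identified.

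This paper starts from the classical fact that the score of a curved exponential family is a nonrandom matrix times a moment residual; see, e.g., Efron [3]. The data then enter through one sample mean that does not depend on the parameter. A single first-order expansion replaces the three above, and the central limit theorem for that mean controls all the randomness. We retain from [4] the maximization over a small ball and the comparison of the score with the slope of the penalty. As in Zou [8], the comparison is made at the estimator itself.

The hypotheses of [7] need some care. A parameter count shows that they cannot hold with two or more latent variables, so in that case the printed theorem is vacuously true. We therefore prove both the printed theorem (Corollary 1) and a version that has content in that case (Theorems 1 and 2). The latter drops the nonsingularity of the full information matrix. It states the uniformity in the penalty that the original proof uses, and two examples show that this uniformity cannot be omitted.

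Section 2 gives the model and the results, Section 3 contains examples, and Section 4 is a discussion. The proofs are in Appendix A.

## 2. Latent variable selection by penalized likelihood

### 2.1. Model formulation

The observations $y_1,\dots,y_n\in\mathbb R^p$ and the latent vectors $\omega_i\in\mathbb R^q$ satisfy

$$y_i=\mu+\Lambda\omega_i+\epsilon_i,\qquad \omega_i=\Pi\omega_i+\delta_i. \tag{1}$$

The errors $\epsilon_i\sim\mathcal N_p(0,\Psi_\epsilon)$ and $\delta_i\sim\mathcal N_q(0,\Psi_\delta)$ are all independent. The matrices $\Psi_\epsilon$ and $\Psi_\delta$ are diagonal and positive definite, and $I-\Pi$ is invertible. Thus $y_i\sim\mathcal N_p(\mu,V)$, where

$$V=\Lambda\Sigma\Lambda^\top+\Psi_\epsilon,\qquad \Sigma=(I-\Pi)^{-1}\Psi_\delta(I-\Pi^\top)^{-1}.$$

In [7], the diagonal of $\Pi$ and some entries of $\Lambda$ are known, and all other parameters are free. We call this the *full model*. Theorems 1 and 2 also allow further parameters to be fixed at their true values. In either case, the free parameters form a vector $\theta$ in an open subset of $\mathbb R^k$, with true value $\theta^o$.

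### 2.2. The penalized likelihood

Let $L_0$ be the log-likelihood and let $\phi_n=\phi_{\lambda_n}$ be a penalty with tuning parameter $\lambda_n$. The objective is

$$\ell(\theta)=L_0(\theta)-\sum\phi_n(|\pi_{lj}|), \tag{2}$$

where the sum runs over the free entries of $\Pi$.

Write $\theta=(\theta_{(1)},\theta_{(2)})$, where $\theta_{(2)}=(\theta_{s+1},\dots,\theta_k)$ lists the penalized coordinates whose true value is zero. Let $A\subset\{1,\dots,s\}$ index the other penalized coordinates.

### 2.3. Asymptotic properties

Let $J$ be the Fisher information at $\theta^o$ for one observation, which is the normalization used in the proofs of [7]. Let $J_{11}$ be its leading $s\times s$ block. Define $d\in\mathbb R^s$ and the diagonal $s\times s$ matrix $Z$ by

$$d_j=\phi_n'(|\theta_j^o|)\operatorname{sgn}(\theta_j^o),\qquad Z_{jj}=\phi_n''(|\theta_j^o|)\qquad(j\in A),$$

with all other entries zero. Put $a_n=\max_j|d_j|/\sqrt n$ and $\alpha_n=(1+a_n)/\sqrt n$. The conditions of [7] are as follows.

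**(C1)** $\phi_n$ is even and nonnegative, with $\phi_n(0)=0$. On $(0,\infty)$ it is nondecreasing, and it is twice differentiable outside a finite set.

**(C2)** $Z/n\to0$.

**(C3)** $\liminf_{n\to\infty}\liminf_{t\downarrow0}\phi_n'(t)/(n\lambda_n)>0$.

**(C4)** $J$ is positive definite.

**(C5)** The third derivatives of $L_0$ have integrable bounds near $\theta^o$.

Conditions (C2) and (C3) constrain the penalty only at, or arbitrarily near, single points. The proofs in [7] apply them throughout shrinking intervals, when expanding $\phi_n$ and $\phi_n'$ and when determining the sign of the derivative of $\ell$. We state the interval forms explicitly. Each is required for every fixed $M>0$.

**(C2′)** For $j\in A$, $c=|\theta_j^o|$ and large $n$, the derivative $\phi_n'(c+h)$ exists for $|h|\le M\alpha_n$, and $\phi_n'(c+h)-\phi_n'(c)=o(n)\,h$ uniformly in these $h$.

**(C3′)** $K_n(M):=\inf\phi_n'(t)/\sqrt n\to\infty$, where the infimum is over the points of differentiability in $(0,M/\sqrt n]$.

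Dividing by $h$ shows that (C2′) implies (C2).

**Theorem 1 (Consistency).** *Let $\phi_n$ be continuous and satisfy (C1) and (C2′). Suppose that either*

*(a) $J$ is positive definite and $\alpha_n\to0$; or*

*(b) $J_{11}$ is positive definite, $a_n=O(1)$, and (C3′) holds.*

*Then there is a sequence $\hat\theta$ with $\|\hat\theta-\theta^o\|=O_p(\alpha_n)$ that is a local maximizer of $\ell$ with probability tending to 1.*

**Theorem 2 (Oracle property).** *Assume (C1), (C2′) and (C3′). Let $\hat\theta$ be any $\sqrt n$-consistent sequence that is a local maximizer of $\ell$ with probability tending to 1. Then:*

*(i) (Sparsity) $\Pr(\hat\theta_{(2)}=0)\to1$.*

*(ii) (Asymptotic normality) $\sqrt n\,(J_{11}+Z/n)(\hat\theta_{(1)}-\theta^o_{(1)})+d/\sqrt n\rightsquigarrow\mathcal N_s(0,J_{11})$.*

Theorem 2 uses neither (C4) nor (C5). When $J_{11}$ is positive definite, so is $J_{11}+Z/n$ for large $n$, and (ii) takes the form given in [7]:

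$$\sqrt n\,\Big(J_{11}+\frac Zn\Big)\Big[\hat\theta_{(1)}-\theta^o_{(1)}+\frac1n\Big(J_{11}+\frac Zn\Big)^{-1}d\Big]\rightsquigarrow\mathcal N_s(0,J_{11}). \tag{3}$$

For example, let $\phi_n$ be $n$ times the SCAD penalty of [4]; the factor $n$ is already needed for (C3). Then $\phi_n'=n\lambda_n$ on $(0,\lambda_n]$, and $\phi_n'=0$ beyond a fixed multiple of $\lambda_n$. If $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then (C1), (C2′) and (C3′) hold, and $d$ and $Z$ are eventually zero. If also $J_{11}$ is positive definite, the two theorems give a sparse local maximizer with $\sqrt n(\hat\theta_{(1)}-\theta_{(1)}^o)\rightsquigarrow\mathcal N_s(0,J_{11}^{-1})$.

The statements printed in [7] follow with no added hypothesis.

**Corollary 1 (Theorems 1 and 2 of [7]).** *In the full model, the conclusion of Theorem 1 holds under (C1), (C2), (C4) and (C5). If also (C3) holds, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then the $\sqrt n$-consistent local maximizers satisfy Theorem 2(i) and (3). However, (C4) can hold in the full model only when $q=1$.*

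## 3. Examples

### 3.1. A full model with nonsingular $J_{11}$

In Experiment 1 of [7], each of three latent variables has two indicators, with loadings $1$ (known) and $0.8$ (free). Also $\Psi_\delta=I$, and the nonzero coefficients are $\pi_{13}=2$, $\pi_{21}=1$ and $\pi_{23}=3$. Hence $V_{13}=11$ and $V_{15}=2$.

Near $\theta^o$, the free loadings equal $V_{23}/V_{13}$, $V_{14}/V_{13}$ and $V_{16}/V_{15}$. The off-diagonal entries of $V$ then give $\Sigma$, and its diagonal gives $\Psi_\epsilon$. When $\theta_{(2)}=0$, successive regressions of the latent variables in the order $3,1,2$ recover $\Pi$ and $\Psi_\delta$ from $\Sigma$. Thus $\theta_{(1)}$ is a smooth function of $(\mu,V)$ on the true submodel.

If $v^\top J_{11}v=0$, the score in the direction $(v,0)$ vanishes almost surely. The derivatives of $\mu$ and $V$ in that direction are then zero, so $v=0$ by the chain rule. Hence $J_{11}$ is positive definite, and the SCAD result of Section 2.3 applies although (C4) fails.

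### 3.2. The need for uniformity

Take $p=q=2$, fix $\Lambda=\Psi_\epsilon=\Psi_\delta=I$ and $\mu=0$, and let $\theta=\pi_{12}$ be the only free parameter, with the other entries of $\Pi$ zero. Since $V_{12}=\theta$, we have $J>0$, and (C5) holds on compact intervals. Put $\lambda_n=n^{-1/4}$. Both penalties below satisfy (C1)–(C3).

*Condition (C3) cannot replace (C3′).* Let $\theta^o=0$ and $\phi_n(t)=n\lambda_n\min(|t|,1/n)$. By Theorem 1(a) and (A.2) with zero penalty, $L_0$ has a local maximizer with $\sqrt n\hat\theta\rightsquigarrow\mathcal N(0,1/J)$. With probability tending to 1, it lies in $\{|t|>1/n\}$, where $\phi_n$ is constant. It is then a nonzero local maximizer of $\ell$, so (i) fails.

*Condition (C2) cannot replace (C2′).* Let $\theta^o=1$, and add $\frac n2(|t|-1-1/n)_+^2$ to $n$ times the SCAD penalty. Eventually $d=Z=0$. The added term is continuous, nonnegative and zero at $\theta^o$, so the proof of Theorem 1 still gives a local maximizer with $\hat u=\sqrt n(\hat\theta-1)=O_p(1)$. Stationarity and (A.2), applied to $L_0$, give $J\hat u+\hat u_+\rightsquigarrow\mathcal N(0,J)$. The limit of $J\hat u$ is therefore not normal, so (ii) fails.

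## 4. Discussion

The proofs of Theorems 1 and 2 use only that (1) is a smoothly parametrized regular exponential family. This structure is what makes them shorter than the argument of [4], which was designed for general likelihoods. Nonsingular information is used only for existence, and there the penalty supplies the curvature in the null coordinates. The underlying device, adding a quadratic term to a form that is definite on a subspace, is classical; see, e.g., [2].

As in [7], the results concern local maximizers near $\theta^o$. They do not imply that the directions of the latent regressions can be learned, since every ordering of the latent variables gives a recursive model with the same $\Sigma$.

## Appendix A: Proofs of theorems

**The expansion.** Let $t(y)$ list the entries of $y$ and $yy^\top$. Put $m(\theta)=\mathrm E_\theta\,t(y)$ and $T_n=n^{-1}\sum_it(y_i)$. The Gaussian log-density is affine in $t(y)$ with coefficients smooth in $\theta$, and hence so is the score. Since the score has mean zero under $\theta$,

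$$\nabla L_0(\theta)=nB(\theta)\{T_n-m(\theta)\} \tag{A.1}$$

for a smooth nonrandom matrix $B(\theta)$. Differentiating at $\theta^o$ and taking expectations gives $J=B(\theta^o)\dot m(\theta^o)$, where $\dot m$ is the Jacobian of $m$. By the central limit theorem, $T_n-m(\theta^o)=O_p(n^{-1/2})$ and $W_n:=\nabla L_0(\theta^o)/\sqrt n\rightsquigarrow\mathcal N_k(0,J)$.

Separate the penalties on the null coordinates by writing

$$\ell(\theta)=F(\theta)-\sum_{j>s}\phi_n(|\theta_j|),\qquad\text{so that}\qquad\nabla F(\theta^o)=\sqrt n\,W_n-(d,0).$$

If $n^{-1/2}\le r_n\le\alpha_n$ and $r_n\to0$, then uniformly for $u$ in any bounded set,

$$\nabla F(\theta^o+r_nu)=\nabla F(\theta^o)-nr_n\{Ju+o_p(1)\}. \tag{A.2}$$

Indeed, at $\theta=\theta^o+r_nu$, (A.1) gives

$$\nabla L_0(\theta)-\nabla L_0(\theta^o)=n\{B(\theta)-B(\theta^o)\}\{T_n-m(\theta^o)\}-nB(\theta)\{m(\theta)-m(\theta^o)\}.$$

The first product is $o_p(\sqrt n)$ and the second is $nr_n\{Ju+o(1)\}$. By (C2′), the gradient of the penalties in $F$ changes by $o(nr_n)$. This proves (A.2).

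Since a nondecreasing function increases by at least the integral of its derivative, (C1) also gives

$$\phi_n(x)-\phi_n(x')\ge\sqrt n\,K_n(M)\,(x-x'),\qquad0\le x'\le x\le M/\sqrt n. \tag{A.3}$$

**Proof of Theorem 1.** In case (a), let $H=J$. In case (b), let $H=J+\operatorname{diag}(0,I_{k-s})$. This matrix is also positive definite, because $u^\top Hu=0$ forces first $u_{(2)}=0$ and then $u_{(1)}=0$.

Fix $M$ and let $\|u\|\le M$. The penalties $\phi_n(\alpha_n|u_j|)$, $j>s$, are nonnegative. In case (b) they are at least $n\alpha_n^2u_j^2/2$ for large $n$, by (A.3), (C3′) and $\alpha_n=O(n^{-1/2})$. Integrating (A.2) with $r_n=\alpha_n$ from $0$ to $u$ therefore gives, uniformly in $u$,

$$\frac{\ell(\theta^o+\alpha_nu)-\ell(\theta^o)}{n\alpha_n^2}\le u^\top\frac{W_n-(d,0)/\sqrt n}{1+a_n}-\frac12u^\top Hu+o_p(1).$$

The vector multiplying $u^\top$ is $O_p(1)$ and does not depend on $M$. So the probability that the left side is negative on the whole sphere $\|u\|=M$ has a lower limit in $n$ that tends to 1 as $M\to\infty$.

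Take the least positive integer $M$ for which this event occurs and the ball $\|\theta-\theta^o\|\le M\alpha_n$ lies in the parameter space. It exists with probability tending to 1 and is $O_p(1)$. Let $\hat\theta$ be the lexicographically first maximizer of the continuous function $\ell$ on that ball, and put $\hat\theta=\theta^o$ if there is no such $M$. The maximizer is an interior point, and hence a local maximizer. □

**Proof of Theorem 2.** Put $\hat u=\sqrt n(\hat\theta-\theta^o)=O_p(1)$. By (A.2) with $r_n=n^{-1/2}$,

$$\nabla F(\hat\theta)/\sqrt n=W_n-(d,0)/\sqrt n-J\hat u+o_p(1). \tag{A.4}$$

The two assertions come from the two blocks of this equation.

(i) Let $j>s$. By (A.4), $\partial_jF(\hat\theta)/\sqrt n=O_p(1)$. Suppose that $\hat\theta$ is a local maximizer with $\hat\theta_j\ne0$ and $\|\hat u\|\le M$. Moving $\hat\theta_j$ slightly toward zero cannot increase $\ell$, so (A.3) forces $|\partial_jF(\hat\theta)|/\sqrt n\ge K_n(M)$. By (C3′), this has probability tending to zero. Hence

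$$\limsup_n\Pr(\hat\theta_j\ne0)\le\limsup_n\Pr(\|\hat u\|>M),$$

and the right side tends to zero as $M\to\infty$.

(ii) With probability tending to 1, we have $\hat u_{(2)}=0$ by (i), and the first $s$ components of $\nabla F(\hat\theta)$ vanish because $\ell-F$ does not involve $\theta_{(1)}$. The first block of (A.4) then reads

$$J_{11}\hat u_{(1)}+d/\sqrt n=W_{n,(1)}+o_p(1)\rightsquigarrow\mathcal N_s(0,J_{11}).$$

Adding $(Z/n)\hat u_{(1)}=o_p(1)$ gives (ii). □

**Proof of Corollary 1.** If $q=1$, nothing is penalized and $a_n=0$. We may then replace $\phi_n$ by $n^{3/4}|t|$ without changing $\ell$, and apply Theorems 1(a) and 2.

If $q\ge2$, we use the familiar counting rule [1]. The $q^2$ free entries of $(\Pi,\Psi_\delta)$ enter $m$ only through $\Sigma$, which has $q(q+1)/2<q^2$ distinct entries. Hence $\dot m(\theta^o)v=0$ for some $v\ne0$. Then $Jv=B(\theta^o)\dot m(\theta^o)v=0$, so (C4) fails and there is nothing more to prove. □

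## References

[1] K.A. Bollen, Structural Equations with Latent Variables, Wiley, New York, 1989.

[2] G. Debreu, Definite and semidefinite quadratic forms, Econometrica 20 (1952) 295–300.

[3] B. Efron, The geometry of exponential families, Ann. Statist. 6 (1978) 362–376.

[4] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[5] P.-H. Huang, H. Chen, L.-J. Weng, A penalized likelihood method for structural equation modeling, Psychometrika 82 (2017) 329–354.

[6] J. Yoshida, N. Yoshida, Penalized estimation for non-identifiable models, arXiv:2301.09131, 2023.

[7] Y.-Q. Zhang, G.-L. Tian, N.-S. Tang, Latent variable selection in structural equation models, J. Multivariate Anal. (2016), doi:10.1016/j.jmva.2016.08.004.

[8] H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006) 1418–1429.
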